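\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{mdframed}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\labelenumi}{(\roman{enumi})}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sfi}{\mathsf{i}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\ve}{\varepsilon}

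\begin{document}

\title{\bf A Short Proof of Global Convergence of Support Shrinking for the $\ell_{p,q}$-$\ell_r$ Model in Group Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The InISSAPL algorithm of Xue, Feng and Wu treats the non-Lipschitz $\ell_{p,q}$-$\ell_r$ model by inexact convex steps on a shrinking group support. We give a short proof of their theorem that the whole sequence of iterates converges to a stationary point, for all $p\ge1$, $0<q<1$ and $1\le r\le\infty$. Each iterate is compared with a point of its sublevel set at which the optimal value of the subproblem is largest. By the monotonicity theorem of o-minimal geometry, these points can be chosen to be eventually monotone in every coordinate and every group norm. One chain of inequalities then shows that the iterates have finite length. The proof needs no Kurdyka-\L ojasiewicz inequality, no relative error condition, no lower bound for the nonzero groups and no subdifferential formula. It also widens the admissible tolerance from $\ve<1$ to the sharp range $\ve<2$.

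\section{Introduction}\label{sec:intro}

This paper concerns the group sparse $\ell_{p,q}$-$\ell_r$ model
\begin{equation}\label{eq:model}
\min_{\bfx\in\bbR^N}\ \calE(\bfx):=\sum_{\sfi=1}^{\sfg}\|\bfx_{\sfi}\|_p^q+F_r(\bfx),
\qquad
F_r(\bfx)=\begin{cases}
\dfrac1{r\alpha}\|\bfA\bfx-\bfy\|_r^r,&1\le r<\infty,\\[2mm]
\dfrac1{\alpha}\|\bfA\bfx-\bfy\|_\infty,&r=\infty.
\end{cases}
\end{equation}
Here $\bfx_1,\dots,\bfx_{\sfg}$ are the groups into which the entries of $\bfx$ are partitioned. The data are $\bfA\in\bbR^{M\times N}$ and $\bfy\in\bbR^M$, and the parameters satisfy $1\le p<\infty$, $0<q<1$ and $\alpha>0$.

The first term of $\calE$ favors vectors with few nonzero groups \cite{Hu}, and the exponent $r$ is chosen to suit the noise in $\bfy$. For the full range of parameters, Xue, Feng and Wu \cite{XFW} introduced the inexact iterative support shrinking algorithm with proximal linearization (InISSAPL). Their main result \cite[Theorem 4.5]{XFW} is that the whole sequence of iterates converges to a stationary point of \eqref{eq:model}. The obstacles are that $\calE$ is nonconvex, that it is not Lipschitz near a point with a zero group, and that both of its terms can be nonsmooth elsewhere too.

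Three lines of earlier work are relevant. The first uses the theorem of Attouch, Bolte and Svaiter \cite{ABS}, which derives convergence from sufficient decrease, a relative error condition and the nonsmooth Kurdyka-\L ojasiewicz (KL) inequality \cite{BDLS}. This is the route of \cite{XFW} and of its non-group predecessor \cite{LZW}. To verify the hypotheses, \cite{XFW} computes the subdifferential of the regularizer, proves its regularity, shows that the supports stabilize, bounds the nonzero groups away from zero, and constructs a small subgradient case by case. Later analyses of related algorithms, with smoothing \cite{WZW} or thresholding \cite{ZDZW}, also rest on the KL inequality.

The second line studies majorization-minimization methods through the optimal value of the subproblem. Bolte and Pauwels \cite{BP} used this value function as a Lyapunov function and applied the KL inequality to it. Lewis and Tian \cite{LT} gave the most concise treatment of KL-based convergence that we know, with metric slopes in place of subgradients. It still requires a relative error condition, stated for the slope, and the KL inequality, which is obtained by stratification. The majorization schemes of both papers assume local Lipschitz continuity, which fails for \eqref{eq:model}.

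The third line concerns the origin of the KL inequality. Kurdyka's proof \cite{Kurdyka} selects a definable curve that meets each level set at a point where the gradient is almost smallest. Such a curve is called a talweg. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} characterized the inequality by the existence of a talweg of finite length.

We take the value function from \cite{BP} and the idea of an extremal curve from \cite{Kurdyka,BDLM}, and we combine them so that no gradient inequality is needed. Write the subproblem at $\bfx$ as $V(\bfx)=\inf_{\bfz}\{\calE(\bfz)+D(\bfz,\bfx)\}$. Given the iterates $\bfx^{(l)}$, let $\bfz^{(l)}$ \emph{maximize} $V$ on the sublevel set $\{\calE\le\calE(\bfx^{(l)})\}$. The usual descent estimate, with a constant $a>0$, then extends to the chain
\[
\calE(\bfx^{(l+1)})+a\|\bfx^{(l+1)}-\bfx^{(l)}\|_2^2
\le V(\bfx^{(l)})\le V(\bfz^{(l)})
\le\calE(\bfx^{(l+1)})+D(\bfz^{(l+1)},\bfz^{(l)}).
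\]
The objective values cancel, so the steps of the algorithm are controlled by the steps of $\{\bfz^{(l)}\}$, which are summable by monotonicity. To our knowledge this direct comparison is new. The resulting proof has the following features.
\begin{enumerate}
\item It replaces the KL inequality and the theorem of \cite{ABS} by the fact that a definable function of one variable is piecewise monotone. This fact is already an ingredient in the proof of the KL inequality.
\item It needs neither stabilization of the supports nor a lower bound for the nonzero groups of the iterates. The singularity of $t^q$ at zero is absorbed in a telescoping sum.
\item It does not compute $\partial\calE$ or use a relative error condition, and it makes no distinction of cases in $p$ or $r$.
\end{enumerate}

Section~\ref{sec:pre} contains two scalar estimates. Section~\ref{sec:algo} constructs the comparison points and recalls the algorithm. The theorem is proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} gives closing comments. Standard definitions and the two quoted theorems are collected in the appendix.

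\section{Notations and preliminaries}\label{sec:pre}

As in \cite{XFW}, we write $\sfG=\{1,\dots,\sfg\}$ and $\supp_{\sfG}(\bfx)=\{\sfi\in\sfG:\bfx_{\sfi}\ne\mathbf0\}$. The function $F_r$ is finite and convex, hence locally Lipschitz. The function $\calE$ is continuous and nonnegative, and its sublevel sets are compact.

For $t\ge0$ and $s>0$, the error made by linearizing $t^q$ at $s$ is
\[
\rho(t,s)=s^q+qs^{q-1}(t-s)-t^q .
\]
It is nonnegative by concavity. We extend it to $s=0$ by its limits, $\rho(0,0)=0$ and $\rho(t,0)=+\infty$ for $t>0$. Thus $\rho(t,t)=0$, and $\rho(t,\cdot):[0,\infty)\to[0,+\infty]$ is continuous for each $t\ge0$.

\begin{lemma}\label{lem:gap}
For $t\ge0$ and $s>0$, we have $\rho(t,s)\le s^{q-2}(t-s)^2$.
\end{lemma}

\begin{proof}
By homogeneity we may take $s=1$, and by continuity $t>0$. Convexity of $t^{q-1}$ gives $t^{q}\ge t\,[1-(1-q)(t-1)]$, which rearranges to $\rho(t,1)\le(1-q)(t-1)^2$.
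\end{proof}

\begin{lemma}\label{lem:sum}
If a bounded sequence $s_l\ge0$ is eventually monotone, then $\sum_{l\ge L}\sqrt{\rho(s_{l+1},s_l)}<\infty$ for all large $L$.
\end{lemma}

\begin{proof}
For large $L$, the tail $\{s_l\}_{l\ge L}$ is monotone and is either identically zero or positive. In the first case all terms vanish. In the second, Lemma~\ref{lem:gap} and the fact that $\tau^{q/2-1}$ is decreasing give
\[
\sqrt{\rho(s_{l+1},s_l)}\le s_l^{q/2-1}|s_{l+1}-s_l|\le
\begin{cases}
s_L^{q/2-1}(s_{l+1}-s_l),&\text{if the tail is nondecreasing},\\[1mm]
\displaystyle\int_{s_{l+1}}^{s_l}\tau^{q/2-1}\,d\tau,&\text{if the tail is nonincreasing}.
\end{cases}
\]
These bounds telescope, with sums at most $s_L^{q/2-1}\sup_l s_l$ and $\frac2q s_L^{q/2}$ respectively.
\end{proof}

\section{Motivation and the algorithm}\label{sec:algo}

\subsection{The value function}

Fix $\beta>0$. For $\bfz,\bfx\in\bbR^N$, define
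\begin{equation}\label{eq:DV}
D(\bfz,\bfx)=\sum_{\sfi\in\sfG}\rho(\|\bfz_{\sfi}\|_p,\|\bfx_{\sfi}\|_p)+\frac\beta2\|\bfz-\bfx\|_2^2,
\qquad
V(\bfx)=\inf_{\bfz\in\bbR^N}\{\calE(\bfz)+D(\bfz,\bfx)\}.
\end{equation}
The quantity $D(\bfz,\bfx)$ is finite exactly when $\supp_{\sfG}(\bfz)\subseteq\supp_{\sfG}(\bfx)$, so support shrinking is built into $D$. Taking $\bfz=\bfx$ shows that $0\le V\le\calE$. Moreover, $V$ is upper semicontinuous, being an infimum of continuous functions of $\bfx$ with values in $[0,+\infty]$.

\subsection{A motivating proposition}

A maximizer of $V$ on a sublevel set of $\calE$ is a point of that set from which the subproblem promises the worst result. We show that such points can be chosen to move little as the level decreases. The statement does not involve the iterates.

\begin{proposition}\label{prop:worst}
Let $t_1\ge t_2\ge\cdots\ge\min\calE$. There are points $\bfz^{(l)}$ and an index $L$ such that $\bfz^{(l)}$ maximizes $V$ on $\{\calE\le t_l\}$ and
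\[
\sum_{l\ge L}\sqrt{D(\bfz^{(l+1)},\bfz^{(l)})}<\infty .
\]
\end{proposition}

\begin{proof}
For $t\ge\min\calE$, the set $\{\calE\le t\}$ is nonempty and compact. Since $V$ is upper semicontinuous, its maximizers on this set form a nonempty compact set. Let $\gamma(t)$ be the lexicographically smallest maximizer, and put $\bfz^{(l)}=\gamma(t_l)$.

The map $\gamma$ is described by a first-order formula in arithmetic operations and real powers, so it is definable (see the appendix). Let $t_*=\lim_l t_l$. By the monotonicity theorem (Theorem~\ref{thm:mono}), the coordinates of $\gamma(t)$ and the group norms $\|\gamma(t)_{\sfi}\|_p$ are all monotone on some interval $(t_*,t_*+\eta)$. The numbers $t_l$ eventually lie in this interval or eventually equal $t_*$. In both cases, each coordinate and each group norm of $\bfz^{(l)}$ is eventually monotone in $l$. They are also bounded, because $\calE(\bfz^{(l)})\le t_1$. Finally,
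\[
\sqrt{D(\bfz^{(l+1)},\bfz^{(l)})}\le
\sum_{\sfi\in\sfG}\sqrt{\rho\big(\|\bfz^{(l+1)}_{\sfi}\|_p,\|\bfz^{(l)}_{\sfi}\|_p\big)}
+\sqrt{\beta/2}\,\|\bfz^{(l+1)}-\bfz^{(l)}\|_1 .
\]
For large $L$, the first term is summable over $l\ge L$ by Lemma~\ref{lem:sum}, and the second telescopes in each coordinate.
\end{proof}

\subsection{Algorithm}

We restate the method of \cite{XFW}, with proximal parameter $\beta>0$ and tolerance $\ve\ge0$.

\begin{mdframed}[frametitle={InISSAPL (Xue, Feng and Wu)},frametitlerule=true]
\noindent{\bf Initialization:} Take any $\bfx^{(1)}\in\bbR^N$.

\noindent{\bf Iteration:} For $l=1,2,\dots$:
\begin{enumerate}
\item[1.] Let $\sfS^{(l)}=\supp_{\sfG}(\bfx^{(l)})$. On the subspace $X^{(l)}=\{\bfz:\supp_{\sfG}(\bfz)\subseteq\sfS^{(l)}\}$, define
\[
\calE^{(l)}(\bfz)=\sum_{\sfi\in\sfS^{(l)}}\Big[\|\bfx^{(l)}_{\sfi}\|_p^q+q\|\bfx^{(l)}_{\sfi}\|_p^{q-1}\big(\|\bfz_{\sfi}\|_p-\|\bfx^{(l)}_{\sfi}\|_p\big)\Big]+F_r(\bfz)+\frac\beta2\|\bfz-\bfx^{(l)}\|_2^2 .
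\]
\item[2.] Choose $\bfx^{(l+1)}\in X^{(l)}$ at which the convex function $\calE^{(l)}:X^{(l)}\to\bbR$ has a subgradient $\bfu^{(l)}\in X^{(l)}$ with
\begin{equation}\label{eq:inexact}
\|\bfu^{(l)}\|_2\le\frac\beta2\,\ve\,\|\bfx^{(l+1)}-\bfx^{(l)}\|_2 .
\end{equation}
\end{enumerate}
\end{mdframed}

\begin{remark}
In \cite{XFW}, the point $\bfx^{(1)}$ comes from a preliminary step with $\beta=0$, and the analysis assumes $0\le\ve<1$. We allow any $\bfx^{(1)}$ and any $0\le\ve<2$, so every sequence considered there is covered.
\end{remark}

By the definition of $\rho$, the function $\calE+D(\cdot,\bfx^{(l)})$ equals $\calE^{(l)}$ on $X^{(l)}$ and equals $+\infty$ elsewhere. Hence
\begin{equation}\label{eq:link}
V(\bfx^{(l)})=\inf_{X^{(l)}}\calE^{(l)},
\qquad
\calE^{(l)}(\bfx^{(l+1)})\ge\calE(\bfx^{(l+1)})+\frac\beta2\|\bfx^{(l+1)}-\bfx^{(l)}\|_2^2 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

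We begin with the standard descent estimate (compare \cite[Lemma 4.2]{XFW}), keeping the value function in the middle as in \cite{BP}.

\begin{lemma}\label{lem:descent}
Let $0\le\ve<2$ and $a=\beta(4-\ve^2)/8>0$. For every $l\ge1$,
\[
\calE(\bfx^{(l+1)})+a\|\bfx^{(l+1)}-\bfx^{(l)}\|_2^2\le V(\bfx^{(l)})\le\calE(\bfx^{(l)}).
\]
\end{lemma}

\begin{proof}
The function $\calE^{(l)}$ is $\beta$-strongly convex. Thus, for all $\bfz\in X^{(l)}$,
\[
\calE^{(l)}(\bfz)\ge\calE^{(l)}(\bfx^{(l+1)})+\langle\bfu^{(l)},\bfz-\bfx^{(l+1)}\rangle+\frac\beta2\|\bfz-\bfx^{(l+1)}\|_2^2
\ge\calE^{(l)}(\bfx^{(l+1)})-\frac{\|\bfu^{(l)}\|_2^2}{2\beta}.
\]
Taking the infimum over $\bfz$ and using \eqref{eq:inexact} and \eqref{eq:link} gives the left inequality. The right one is $V\le\calE$.
\end{proof}

Next we show that a point at which the subproblem promises no decrease is stationary.

\begin{lemma}\label{lem:stat}
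If $\calE(\bfx^*)\le V(\bfx^*)$, then $\mathbf0\in\widehat\partial\calE(\bfx^*)\subseteq\partial\calE(\bfx^*)$.
\end{lemma}

\begin{proof}
Let $\sfS=\supp_{\sfG}(\bfx^*)$. Given $\bfz$, let $\bar\bfz$ be obtained by setting the groups outside $\sfS$ to zero, so that $\|\bar\bfz-\bfx^*\|_2\le\|\bfz-\bfx^*\|_2$. Since $F_r$ is locally Lipschitz and $q<1$, there is a constant $\Lambda$ such that, for all $\bfz$ close enough to $\bfx^*$,
\[
\calE(\bar\bfz)-\calE(\bfz)\le\sum_{\sfi\notin\sfS}\big(\Lambda\|\bfz_{\sfi}\|_p-\|\bfz_{\sfi}\|_p^q\big)\le0 .
\]
For such $\bfz$, Lemma~\ref{lem:gap} and the triangle inequality give
\[
\calE(\bfx^*)\le V(\bfx^*)\le\calE(\bar\bfz)+D(\bar\bfz,\bfx^*)
\le\calE(\bfz)+\sum_{\sfi\in\sfS}\|\bfx^*_{\sfi}\|_p^{q-2}\|\bfz_{\sfi}-\bfx^*_{\sfi}\|_p^2+\frac\beta2\|\bfz-\bfx^*\|_2^2 .
\]
Thus $\calE(\bfz)\ge\calE(\bfx^*)-O(\|\bfz-\bfx^*\|_2^2)$, and the claim follows from Definition~\ref{def:subdiff}.
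\end{proof}

We can now prove \cite[Theorem 4.5]{XFW}, with the wider range of tolerances.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, $0<q<1$, $1\le r\le\infty$, $\beta>0$ and $0\le\ve<2$. Every sequence $\{\bfx^{(l)}\}$ produced by {\rm InISSAPL} satisfies $\sum_l\|\bfx^{(l+1)}-\bfx^{(l)}\|_2<\infty$ and converges to a stationary point of \eqref{eq:model}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, the numbers $t_l=\calE(\bfx^{(l)})$ are nonincreasing. Take $\bfz^{(l)}$ and $L$ from Proposition~\ref{prop:worst}. Then
\begin{align*}
t_{l+1}+a\|\bfx^{(l+1)}-\bfx^{(l)}\|_2^2
&\le V(\bfx^{(l)})&&[\text{Lemma~\ref{lem:descent}}]\\
&\le V(\bfz^{(l)})&&[\bfz^{(l)}\text{ maximizes $V$ on }\{\calE\le t_l\}]\\
&\le\calE(\bfz^{(l+1)})+D(\bfz^{(l+1)},\bfz^{(l)})&&[\text{definition of }V]\\
&\le t_{l+1}+D(\bfz^{(l+1)},\bfz^{(l)})&&[\calE(\bfz^{(l+1)})\le t_{l+1}].
\end{align*}
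Cancelling $t_{l+1}$, taking square roots and summing, we obtain
\[
\sum_{l\ge L}\|\bfx^{(l+1)}-\bfx^{(l)}\|_2\le a^{-1/2}\sum_{l\ge L}\sqrt{D(\bfz^{(l+1)},\bfz^{(l)})}<\infty .
\]
Hence $\bfx^{(l)}$ converges to some $\bfx^*$. By Lemma~\ref{lem:descent} and the upper semicontinuity of $V$,
\[
\calE(\bfx^*)=\lim_{l\to\infty}\calE(\bfx^{(l+1)})\le\limsup_{l\to\infty}V(\bfx^{(l)})\le V(\bfx^*),
\]
so $\bfx^*$ is stationary by Lemma~\ref{lem:stat}.
\end{proof}

\begin{remark}
The theorem fails for $\ve=2$. Take $N=2$, a single group, $p=r=\alpha=1$, $\bfA=(1,1)$ and $\bfy=1$. If $\|\bfx^{(l)}\|_1=1$, then $\calE^{(l)}(\bfz)$ without its proximal term is $1-q+q\|\bfz\|_1+|z_1+z_2-1|$. Both $(1,0)$ and $(0,1)$ minimize this function. The sequence that alternates between these two points therefore satisfies \eqref{eq:inexact} with $\bfu^{(l)}=\beta(\bfx^{(l+1)}-\bfx^{(l)})$ and $\ve=2$.
\end{remark}

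\section{Conclusions}\label{sec:concl}

The global convergence of InISSAPL follows from comparing each iterate with the worst point of its sublevel set. The comparison points need not be close to the iterates or have the same support. They are useful because they are eventually monotone, and for monotone sequences the singularity of $t^q$ is harmless. The proof uses only that $F_r$ is finite, nonnegative, convex and definable, so it applies unchanged to other such fidelity terms, including the Huber and logistic losses.

\section{Appendix}\label{sec:app}

Stationarity is meant in the sense of \cite{RW}, as it is in \cite{XFW}.

\begin{definition}\label{def:subdiff}
Let $h:\bbR^N\to\bbR$ be continuous. A vector $\bfv$ belongs to the \emph{regular subdifferential} $\widehat\partial h(\bfx)$ if $h(\bfz)\ge h(\bfx)+\langle\bfv,\bfz-\bfx\rangle+o(\|\bfz-\bfx\|_2)$ as $\bfz\to\bfx$. The \emph{limiting subdifferential} $\partial h(\bfx)$ consists of all limits of vectors $\bfv^{(k)}\in\widehat\partial h(\bfx^{(k)})$ with $\bfx^{(k)}\to\bfx$, and so it contains $\widehat\partial h(\bfx)$. The point $\bfx$ is \emph{stationary} if $\mathbf0\in\partial h(\bfx)$.
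\end{definition}

\begin{definition}
A subset of $\bbR^n$ is \emph{definable} if it is described by a finite formula built from real variables and constants, the symbols $+$, $\cdot$, $\exp$, $=$, $<$, logical connectives, and quantifiers over $\bbR$. A map is definable if its graph is.
\end{definition}

\begin{theorem}[Wilkie \cite{Wilkie}]
The definable sets form an o-minimal structure. That is, every definable subset of $\bbR$ is a finite union of points and intervals.
\end{theorem}

The next theorem holds in every o-minimal structure on the real field, and hence in this one.

\begin{theorem}[{Monotonicity theorem \cite[Chapter 3, (1.2)]{vdD}}]\label{thm:mono}
If $h:(b,c)\to\bbR$ is definable, there are points $b=b_0<b_1<\dots<b_k=c$ such that on each $(b_j,b_{j+1})$ the function $h$ is either constant, or continuous and strictly monotone.
\end{theorem}

We finish by writing out why the map $\gamma$ of Proposition~\ref{prop:worst} is definable. Absolute values, finite maxima and the powers $t^c=\exp(c\log t)$, $t>0$, are definable. Hence so are $\calE$, the group norms, and the restriction of $D$ to the definable set of pairs $(\bfz,\bfx)$ with $\supp_{\sfG}(\bfz)\subseteq\supp_{\sfG}(\bfx)$. An infimum is expressed by quantifiers, so $V$ is definable. Let $P(\bfx,t)$ be the formula
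\[
\calE(\bfx)\le t\quad\text{and}\quad\forall\bfz\ \big(\calE(\bfz)\le t\Rightarrow V(\bfz)\le V(\bfx)\big).
\]
Then $\bfx=\gamma(t)$ if and only if $P(\bfx,t)$ and $\forall\bfz\,\big(P(\bfz,t)\Rightarrow\bfx\le_{\rm lex}\bfz\big)$.

\end{document}
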